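# How High Can the Price of Source Anonymity Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Fisher information left in $n$ independent samples from $K$ groups of sources after their order is erased. The known first-order formulas vanish whenever the mixture of the sources is stationary in the parameter, and we determine what remains in that case. On an arbitrary alphabet, assuming only differentiability in quadratic mean, the information is asymptotic to an explicit constant times $n^{2-r}$, where $r$ is the degree of the first moment of the sources that moves with the parameter. The price of anonymity is therefore an integer power of $n$, and for $r\ge3$ the information tends to zero as samples are added. For distinct sources $r\le K$, and equality is possible only when the source distributions are collinear or form an affinely regular polygon. We also find the asymptotic spectrum of the Fisher information matrix, and a finite-sample bound which shows that the price can be exponential when all $n$ sources differ.**

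## I. Introduction

In crowdsourcing, sensor networks and shuffled data collection, a decision maker often knows the composition of a population of sources but cannot tell which source produced which sample. Chen and Wang [1], following their work on detection [2], formulated point estimation in this setting. They showed that an optimal estimator needs only the empirical distribution (type) of the samples. They measured the price of anonymity by the coefficient of $n$ in the Fisher information (FI) of the type.

That coefficient is zero when the mixture of the sources is stationary in the parameter. This happens in the example of [1], with sources $\mathrm{Ber}(\theta)$ and $\mathrm{Ber}(1-\theta)$, once the two groups have equal size. It also happens, in some direction, in every model with more than $d-1$ parameters on $d$ letters, such as two groups of binary voters with unknown biases. The type still depends on the parameter in these models. We ask how much information survives, and which populations lose the most.

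We answer both questions. First, the ratio of the labeled FI to the anonymous FI is asymptotic to an explicit multiple of $n^{r-1}$, where the integer $r$ is read off from the moments of the sources. For a vector parameter, the FI matrix splits into blocks of orders $n,1,n^{-1},\dots$. Second, $K$ distinct sources pay a price of order at most $n^{K-1}$, and we classify the models that pay it. For generic sources on $d$ letters, the largest exponent is only of order $K^{1/(d-1)}$.

On a finite alphabet, a formal Edgeworth expansion suggests the exponent. Such an expansion is unavailable on a general alphabet, where the likelihood is a permanent and the scores may have only two moments. Instead we use the fact that many functions of the labeled sample have the same conditional expectation given the type. Exact identities replace the labeled score by such a function whose variance is already asymptotically minimal.

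*Related works*

The first-order theory is due to Chen and Wang [1]. Shvets [3] identified the fixed-composition covariance that governs it, for neighboring shuffled histograms on a finite alphabet with full support (see Remark 3.1). Han and Niles-Weed [4] and Liang and Han [5] bound divergences between a shuffled sample and an i.i.d. sample from the mixture on general alphabets. These results do not determine the FI when its linear term vanishes.

Matching moments is known to make sums of independent indicators close in total variation [6], [7]. A graded FI spectrum, in powers of the noise level, was found for group orbit estimation by Fan et al. [8]. We use Hoeffding's orthogonality of degenerate U-statistics [9], a theorem of Jamison on slopes [10], and the stationarity argument of Taveira Blomenhofer and Casarotti [12], which they trace to Ådlandsvik and Nenashev.

## II. Problem Formulation and Preliminaries

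### A. Problem formulation

Let $\mathcal X$ be any measurable space. Fix positive rational weights $\alpha_1,\dots,\alpha_K$ with sum one, and let $n$ run over the integers for which every $n_k=\alpha_kn$ is an integer. The samples $X_1,\dots,X_n$ are independent, and $n_k$ of them follow $P_{k;\theta}$. Let $k(i)$ be the group of source $i$. The parameter is scalar unless stated otherwise.

We assume that each $P_{k;\theta}$ is differentiable in quadratic mean at the point $\theta$ of interest, with score $s_k$. Write $P_k=P_{k;\theta}$, $\nu_k=s_kP_k$, $M=\sum_k\alpha_kP_k$ and $\mu(f)=\int f\,d\mu$. Then $\nu_k(f)=\partial_\theta P_{k;\theta}(f)$ for bounded $f$.

The decision maker observes the $\sigma$-field $\mathcal G$ of permutation-invariant events. On a finite alphabet this is the same as observing the type.

### B. Fisher information and moments of the sources

The labeled sample has score $S=\sum_is_{k(i)}(X_i)$. Restriction to a sub-$\sigma$-field preserves differentiability in quadratic mean and replaces the score by its conditional expectation [13]. Hence the labeled and anonymous FI are
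$$I_n=\mathbb E S^2=n\sum_k\alpha_kP_k(s_k^2),\qquad \tilde I_n=\mathbb E\big[\mathbb E[S|\mathcal G]^2\big].$$
We call $I_n/\tilde I_n$ the price of anonymity.

*Definition 2.1 (Order):* Let $T_j$ be the symmetric $j$-linear form on bounded functions given by
$$T_j(f,\dots,f)=\partial_\theta\sum_k\alpha_kP_{k;\theta}(f)^j=j\sum_k\alpha_k\nu_k(f)P_k(f)^{j-1}.$$
The *order* of the model at $\theta$ is $r=\min\{j\ge1:T_j\ne0\}$, with $\min\emptyset=\infty$.

Let $\Sigma(f,f')=\sum_k\alpha_k\mathrm{Cov}_{P_k}(f,f')$, and set
$$\|T_r\|_\Sigma^2=\sup\sum_{j_1,\dots,j_r}T_r(f_{j_1},\dots,f_{j_r})^2,$$
where the supremum is over finite $\Sigma$-orthonormal families of bounded functions. For sources $\mathrm{Ber}(p_k)$ this becomes
$$\|T_r\|_\Sigma^2=\frac{(\partial_\theta\sum_k\alpha_kp_k^r)^2}{v^r},\qquad v=\sum_k\alpha_kp_k(1-p_k).\tag{1}$$

## III. Main Results

The first result gives the leading term of the FI, whatever its size.

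**Theorem 3.1 (Exact order and constant):** If $r=\infty$, then $\tilde I_n=0$ for all $n$. Otherwise $0<\|T_r\|_\Sigma<\infty$ and
$$\tilde I_n=(1+o(1))\,\frac{(r-1)!}{r}\,\|T_r\|_\Sigma^2\;n^{2-r}.$$

*Sketch of Proof:* We replace $S$ by a sum of degenerate U-statistics of degrees $r$ and higher, without changing its conditional expectation. This gives the upper bound. Hermite polynomials of the type give the matching lower bound. The full proof is in Section IV. ■

*Remark 3.1:* For $r=1$ on a finite alphabet, the constant is $\dot M^{\mathsf T}\Sigma^+\dot M$, with the same covariance as in [3]. It can exceed the FI of the mixture, which is the value stated in [1, Theorem 3.2]. The discrepancy arises because the minimizer in [1, (10)] need not satisfy the constraint $\sum_xf_0(x)=0$. In the example of [1], with $\alpha\ne\frac12$, the unbiased estimator $(\bar X-1+\alpha)/(2\alpha-1)$ has variance $\theta(1-\theta)/(n(2\alpha-1)^2)$. For $\theta\neq\frac12$ this is below the bound stated there.

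With $\alpha=\frac12$ and $\theta\ne\frac12$, that example has order two, and (1) gives
$$\tilde I_n\to\frac{(1-2\theta)^2}{2\theta^2(1-\theta)^2}.$$
Exact proportions matter at this scale, since an imbalance between the groups forces $\tilde I_n\ge(n_1-n_2)^2/(n\theta(1-\theta))$.

The second result identifies the highest possible price. We regard distributions as points in the vector space of signed measures.

**Theorem 3.2 (The highest price):** Suppose $P_1,\dots,P_K$ are distinct and $I_n>0$. Then $r\le K$. Equality holds if and only if one of the following holds.

1. *(Line)* $P_k=P_0+t_ke$ for real numbers $t_k$, and $\alpha_k\nu_k=u\big/\prod_{j\ne k}(t_k-t_j)$ for a signed measure $u\ne0$.
2. *(Rotating polygon)* $K\ge3$ and, after renumbering, $P_k=P_0+a\cos\frac{2\pi k}K+b\sin\frac{2\pi k}K$ with $a,b$ linearly independent, and $\alpha_k\nu_k=\lambda(P_{k+1}-P_{k-1})$ for some $\lambda\neq0$. Indices are taken modulo $K$.

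The proof, in Section V, shows that the sources of an extremal model determine at most $K$ directions.

Now let $\theta\in\mathbb R^p$. Each direction $u$ defines a scalar model whose forms $T_j[u]$ are linear in $u$. Put $V_0=\mathbb R^p$ and $V_j=\{u:T_1[u]=\dots=T_j[u]=0\}$. Let $W_j$ be the orthogonal complement of $V_j$ in $V_{j-1}$.

**Theorem 3.3 (Spectrum):**

(a) Suppose the $P_k$ are distinct and the labeled FI matrix is nonsingular. Then $\mathbb R^p=W_1\oplus\dots\oplus W_K$ and, uniformly in $u=\sum_ju_j$ with $u_j\in W_j$,
$$u^{\mathsf T}\tilde I_nu=(1+o(1))\sum_{j=1}^K\frac{(j-1)!}{j}\|T_j[u_j]\|_\Sigma^2\,n^{2-j}.$$
In particular, exactly $\dim W_j$ eigenvalues have order $n^{2-j}$.

(b) Let $|\mathcal X|=D+1$ and let the parameter be $(P_1,\dots,P_K)$ itself. Put $N_j=\binom{j+D}{D}-1$. For almost every parameter, the number of eigenvalues of order at least $n^{2-j}$ is $\min\{KD,N_j\}$, provided that $|KD-N_j|\ge\binom{D-1}2$.

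The proviso in (b) always holds for alphabets of two or three letters. For fixed $D$ and $K\to\infty$, part (b) shows that the largest order of a generic population is asymptotic to $(D\cdot D!\cdot K)^{1/D}$.

As an example, take $K$ groups of binary voters with distinct unknown biases $p_k\in(0,1)$. By Vandermonde's determinant, there is one eigenvalue of each order $n,1,\dots,n^{2-K}$. The space $W_K$ is spanned by the vector with entries $1/(\alpha_k\prod_{j\ne k}(p_k-p_j))$. By (1), the Cramér–Rao bound for a single bias is
$$(\tilde I_n^{-1})_{kk}=(1+o(1))\,\frac{v^K\,n^{K-2}}{K!\,\alpha_k^2\prod_{j\ne k}(p_k-p_j)^2}.$$

The last result holds for every $n$ and allows all sources to differ.

**Theorem 3.4 (Finite samples):** Let $K=n$ and $\alpha_i=1/n$, with repeated sources allowed. Suppose $\chi^2(P_i\|P_l)\le\Delta$ for all $i,l$, and $T_1=\dots=T_{r-1}=0$ for some $2\le r\le n$. Then
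$$\tilde I_n\le r\,\Delta^{r-1}\binom n{r-1}^{-1}I_n.$$

The proof is in Appendix D.

To illustrate the results, take $K\ge3$ equal groups of Bernoulli sources with
$$p_k(\theta)=\tfrac12+\rho\cos(\theta+2\pi k/K),\qquad 0<\theta<\pi/K,\quad 0<\rho<\tfrac12.$$
The moments of degree below $K$ are constant. The $K$-th moment is a constant plus $2^{1-K}\rho^K\cos K\theta$, and $v=\frac14-\frac{\rho^2}2$. Therefore
$$\tilde I_n=(1+o(1))\,4K!\Big(\frac{\rho^2}{1-2\rho^2}\Big)^K\sin^2(K\theta)\;n^{2-K}.$$

Theorem 3.4 applies at every $\theta$ with $\Delta=16\rho^2/(1-4\rho^2)$. The total variation distance between any two laws of the type is thus at most $\frac12\int\tilde I_n^{1/2}d\theta=O(n^{1-K/2})$. So $\theta$ is identifiable from the law of the type for every $n$, yet a large anonymous sample is asymptotically no better than no data. Taking instead $K=n$ and $\rho=\frac15$ gives $\tilde I_n\le(16/21)^{n-1}I_n$, an exponential price.

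## IV. Asymptotic Fisher Information

We first fix notation. Let $L_0^2(P_k)$ be the space of centered square-integrable functions, and set
$$\mathcal H=\bigoplus_kL_0^2(P_k),\qquad\langle y,y'\rangle=\sum_k\alpha_kP_k(y_ky_k').$$
The scores form a vector $s\in\mathcal H$. The map $\iota f=(f-P_k(f))_k$ is a contraction from $L^2(M)$ to $\mathcal H$, and $\langle\iota f,\iota f'\rangle=\Sigma(f,f')$. Let $\mathcal D$ be the closure of its range, and let $\Gamma$ be the orthogonal projection onto $\mathcal D$. The images of bounded functions are dense in $\mathcal D$.

Let $\mathcal Z$ be the set of measurable $z:\mathcal X\to[\frac12,\frac32]$, and define
$$\varphi(z)=\Big(\frac z{P_k(z)}-1\Big)_k\in\mathcal H.$$
For $z=1+tf\in\mathcal Z$,
$$\langle s,\varphi(z)\rangle=\sum_k\frac{\alpha_k\,t\,\nu_k(f)}{1+tP_k(f)}=\sum_{j\ge1}\frac{(-1)^{j-1}}j\,t^j\,T_j(f,\dots,f).\tag{2}$$

An element $g$ of the Hilbert tensor power $\mathcal H^{\otimes a}$ is a family of kernels $g_{\mathbf k}(x_1,\dots,x_a)$, indexed by $\mathbf k\in\{1,\dots,K\}^a$ and centered in each variable. For $1\le a\le\min_kn_k$, put
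$$U(g)=\sum_{\mathbf k}\frac{\alpha_{k_1}\cdots\alpha_{k_a}}{|A_{\mathbf k}|}\sum_{\mathbf i\in A_{\mathbf k}}g_{\mathbf k}(X_{i_1},\dots,X_{i_a}).$$
Here $A_{\mathbf k}$ is the set of tuples of distinct sources with $k(i_l)=k_l$ for all $l$. In particular $S=nU(s)$.

We need three lemmas, which are proved in Appendices A–C.

*Lemma 4.1:* If $G,G'$ are square integrable and $\mathbb E[(G-G')\prod_iz(X_i)]=0$ for all $z\in\mathcal Z$, then $\mathbb E[G|\mathcal G]=\mathbb E[G'|\mathcal G]$.

*Lemma 4.2:* For $g\in\mathcal H^{\otimes a}$ and $z\in\mathcal Z$,
$$\mathbb E\Big[U(g)\prod_iz(X_i)\Big]=\langle g,\varphi(z)^{\otimes a}\rangle\;\mathbb E\prod_iz(X_i).$$
Statistics $U(g)$ of different degrees are orthogonal, and $\mathbb EU(g)^2\le(1+O(1/n))\,a!\,n^{-a}\|g\|^2$.

By a *polynomial* on $\mathcal H$ we mean a finite sum $y\mapsto\sum_aB_ay^{\otimes a}$, where each $B_a$ is a bounded linear map from $\mathcal H^{\otimes a}$ to a fixed Hilbert space. The key lemma says that, on the image of $\varphi$, the component orthogonal to $\mathcal D$ is exactly a polynomial of higher order.

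*Lemma 4.3:* There is a polynomial $B:\mathcal H\to\mathcal H$, all of whose terms have degree at least two, such that $y=\Gamma y+B(y)$ for every $y\in\varphi(\mathcal Z)$.

**Proof of Theorem 3.1:** If $r=\infty$, then (2) and Lemmas 4.1 and 4.2 give $\mathbb E[S|\mathcal G]=0$. Assume from now on that $r<\infty$.

*Part 1 (Rewriting the score):* Define polynomials $\Psi_0(y)=y$ and $\Psi_{m+1}(y)=\Gamma y+B(\Psi_m(y))$. By Lemma 4.3, $\Psi_m(y)=y$ on $\varphi(\mathcal Z)$.

For $a\le m$, the degree-$a$ coefficient of $\Psi_m$ factors through $\Gamma^{\otimes a}$. This follows by induction, because the degree-$a$ term of $B(\Psi_m(y))$ uses only terms of $\Psi_m$ of degree at most $a-1$.

Expand $\langle s,\Psi_r(y)\rangle$ and symmetrize the coefficients. We obtain finitely many symmetric tensors $g_a\in\mathcal H^{\otimes a}$, independent of $n$, such that
$$\langle s,\varphi(z)\rangle=\sum_{a\ge1}\langle g_a,\varphi(z)^{\otimes a}\rangle\quad(z\in\mathcal Z),\qquad g_a\in\mathcal D^{\otimes a}\ \text{ for }a\le r.\tag{3}$$

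*Part 2 (Identifying the leading tensor):* We have $\varphi(1+tf)=t\,\iota f+O(t^2)$. If $g_1=\dots=g_{a-1}=0$, comparing the coefficients of $t^a$ in (2) and (3) gives
$$\langle g_a,(\iota f)^{\otimes a}\rangle=\frac{(-1)^{a-1}}aT_a(f,\dots,f).\tag{4}$$
The tensors $(\iota f)^{\otimes a}$ span a dense subspace of the symmetric part of $\mathcal D^{\otimes a}$. By induction, $g_a=0$ for $a<r$, and (4) holds for $a=r$. Polarization and Parseval's identity then give
$$\|T_r\|_\Sigma=r\|g_r\|\in(0,\infty).$$
It remains to prove that $Y_n=n^{r/2-1}\mathbb E[S|\mathcal G]$ satisfies $\mathbb EY_n^2\to r!\|g_r\|^2$.

*Part 3 (Upper bound):* For large $n$, let $G=n\sum_{a\ge r}U(g_a)$. By (3) and Lemmas 4.1 and 4.2, $\mathbb E[G|\mathcal G]=\mathbb E[S|\mathcal G]$. Hence
$$\mathbb EY_n^2\le n^{r-2}\,\mathbb EG^2\le r!\|g_r\|^2+O(1/n).\tag{5}$$

*Part 4 (Lower bound):* For bounded $f$, let $L_f=\sum_i(f(X_i)-M(f))$. Apply Lemma 4.2 and (3) with $z=e^{tf}$. For fixed $n$ and $t\to0$,
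$$\mathbb E[Se^{tL_f}]=n\big(t^r\langle g_r,(\iota f)^{\otimes r}\rangle+O(t^{r+1})\big)\,\mathbb Ee^{tL_f}.$$
Comparing coefficients and polarizing,
$$\mathbb E[SL_{f_1}\cdots L_{f_a}]=\begin{cases}0,&a<r,\\ n\,r!\,\langle g_r,\iota f_1\otimes\dots\otimes\iota f_r\rangle,&a=r.\end{cases}\tag{6}$$

Fix bounded $\Sigma$-orthonormal functions $f_1,\dots,f_m$. Let $h=\sum h_{j_1\dots j_r}\,\iota f_{j_1}\otimes\dots\otimes\iota f_{j_r}$ be the projection of $g_r$ onto the span of these products. The vector $Z_n=n^{-1/2}(L_{f_1},\dots,L_{f_m})$ is $\mathcal G$-measurable. It is a normalized sum of independent bounded centered vectors, so it converges with all moments to a standard Gaussian vector $Z$.

Let $H$ be the combination of Hermite polynomials of total degree $r$ whose leading part is $\sum h_{j_1\dots j_r}x_{j_1}\cdots x_{j_r}$. Then $\mathbb EH(Z)^2=r!\|h\|^2$. By (6), also $\mathbb E[Y_nH(Z_n)]=r!\|h\|^2$. Therefore
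$$0\le\mathbb E\big(Y_n-H(Z_n)\big)^2=\mathbb EY_n^2-r!\|h\|^2+o(1).\tag{7}$$
Since $g_r\in\mathcal D^{\otimes r}$, we can make $\|h\|$ arbitrarily close to $\|g_r\|$. Together with (5), this proves the theorem. ■

## V. Geometry of the Sources

We use the following theorem of Jamison [10], restated in [11, Section 1]. *A set of $K\ge3$ points in the real plane, no three collinear, determines at least $K$ directions. If it determines exactly $K$, it is an affine image of the vertex set of a regular $K$-gon.*

**Proof of Theorem 3.2:** Put $v_k=\alpha_k\nu_k$, and work in the finite-dimensional span of the $P_k$ and $v_k$. Every linear functional $\ell$ on this span is integration against a bounded function.

*Part 1 (A product identity):* Suppose $T_1=\dots=T_{K-1}=0$, and let $c(\ell)=\sum_k\ell(v_k)\ell(P_k)^{K-1}$. Then $\sum_k\ell(v_k)q(\ell(P_k))=c(\ell)$ for every monic polynomial $q$ of degree $K-1$. Choosing $q(t)=\prod_{j\ne k}(t-\ell(P_j))$ gives
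$$c(\ell)=\ell(v_k)\prod_{j\ne k}\ell(P_k-P_j)\qquad\text{for every }k.\tag{8}$$
Some $v_k$ is nonzero, so $c$ is a nonzero polynomial. Thus $T_K\ne0$, which proves $r\le K$.

Now assume $r=K$. By (8), every $v_k$ is nonzero. By unique factorization, the multiset $\mathcal M$ of the $K$ directions of
$$v_k,\qquad P_k-P_j\quad(j\ne k)$$
does not depend on $k$. If the $P_k$ are collinear, (8) is exactly case 1. Assume they are not collinear.

*Part 2 (Vertices of the convex hull):* Let $P_k$ be a vertex of the convex hull of the sources. Let $Q,Q'$ be other sources lying on two different edges at $P_k$.

No chord $P_j-P_k$ is parallel to $Q-Q'$. Otherwise, after exchanging $Q$ and $Q'$ if necessary, we would have $Q-P_k=(Q'-P_k)+t(P_j-P_k)$ with $t>0$. This is impossible, because $Q-P_k$ spans an extreme ray of the tangent cone at $P_k$, and $Q'-P_k$ is not on that ray.

The direction of $Q-Q'$ nevertheless belongs to $\mathcal M$, since it is a chord at $Q$. Hence
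$$Q-Q'\parallel v_k,\quad\text{and this direction has multiplicity one in }\mathcal M.\tag{9}$$

If the hull had dimension at least three, three independent edges at $P_k$ would give nonparallel differences $Q-Q'$, contradicting (9). So the hull is a polygon. If an edge contained three sources, we would get nonparallel differences at an endpoint of that edge. So each edge contains exactly two sources.

*Part 3 (Counting directions):* Suppose three sources are collinear, in direction $e$. Then $e$ has multiplicity at least two in $\mathcal M$. Take a supporting line with direction $e$ and a vertex $P_k$ on it. By (9), $v_k$ is not parallel to $e$, so two chords at $P_k$ are. The supporting line then contains three sources, which must lie on one edge. This contradicts Part 2.

Thus no three sources are collinear, and they determine at most $K$ directions. By Jamison's theorem they form an affinely regular polygon, and $\mathcal M$ is its set of $K$ chord directions. This determines $c$ up to a scalar. By (8), it also determines $(v_k)$ up to a common scalar.

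*Part 4 (The extremal velocities):* Let $P(t)=P_0+a\cos t+b\sin t$. For $j<K$, the sum $\sum_k\ell(P(t+2\pi k/K))^j$ is constant in $t$. Its derivative at $t=0$ vanishes, and $P'(2\pi k/K)$ is a fixed multiple of $P_{k+1}-P_{k-1}$. So the velocities in case 2 satisfy $T_1=\dots=T_{K-1}=0$. By Part 3 they are the only nonzero velocities that do.

The velocities in case 1 satisfy the same equations, by Lagrange's identity $\sum_kt_k^i/\prod_{j\ne k}(t_k-t_j)=0$ for $i\le K-2$. In both cases $r=K$ follows from Part 1. ■

**Proof of Theorem 3.3:**

*Part 1 (Orthogonality of the blocks):* Theorem 3.2 gives $V_K=\{0\}$. A nonzero $u\in W_j$ has order $j$. Put $Y_n(u)=n^{j/2-1}\mathbb E[u^{\mathsf T}S|\mathcal G]$. By Theorem 3.1, $\mathbb EY_n(u)^2$ converges on $W_j$ to the positive definite quadratic form $\frac{(j-1)!}j\|T_j[u]\|_\Sigma^2$.

Let $u'\in W_{j'}$ with $j'>j$. By (6), $Y_n(u')$ is orthogonal to every polynomial of degree $j$ in the $L_f$. By (5) and (7), $Y_n(u)$ is asymptotically within any prescribed $L^2$ distance of such a polynomial. Hence $\mathbb E[Y_n(u)Y_n(u')]\to0$.

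In a basis adapted to the $W_j$, the Gram matrix of the normalized scores therefore converges to a positive definite block diagonal matrix. This proves the formula in (a). The eigenvalue count follows from the Courant–Fischer theorem.

*Part 2 (Reduction to interpolation):* For (b), identify the affine hull of the simplex with $\mathbb R^D$. The polynomials $q$ of degree at most $j$, modulo constants, form a space of dimension $N_j$. It is spanned by the functions $P\mapsto P(f)^i$ with $i\le j$. Let $E_x$ be the $D$-dimensional space of functionals $q\mapsto w\cdot\nabla q(x)$, $w\in\mathbb R^D$. By (a), the number we must compute is
$$R=KD-\dim V_j=\dim(E_{P_1}+\dots+E_{P_K}).$$

Let $a_m$ be the dimension of $E_y\cap(E_{x_1}+\dots+E_{x_m})$ for almost all points $y,x_1,\dots,x_m$. This sequence is nondecreasing, and it eventually equals $D$ because the ambient dimension is finite. When $a_m=D$, the sum contains $E_y$ for almost every $y$, so it is the whole dual space. Hence, almost everywhere,
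$$KD-R=\sum_{m<K}a_m,\qquad N_j-R=\sum_{m\ge K}(D-a_m).\tag{10}$$

*Part 3 (Stationarity):* We adapt the argument of [12, Lemma 3.2] to the affine group. Suppose $a_m=a_{m+1}$. Then adding a generic point does not change the intersection, and neither does replacing one generic point by another. After $m$ replacements, the intersection depends almost everywhere on $y$ alone. It corresponds to a subspace $\Lambda_y\subset\mathbb R^D$ of vectors $w$.

The construction commutes with invertible affine maps. Translations show that $\Lambda_y$ is almost everywhere constant, and linear maps then show that it is $\{0\}$ or $\mathbb R^D$. So $a_m$ takes each value in $\{1,\dots,D-1\}$ at most once.

If $R<\min\{KD,N_j\}$, then (10) gives $0<a_{K-1}<a_K<D$. The nonzero terms of each sum in (10) are then distinct integers in $\{1,\dots,D-2\}$. Both sums lie between $1$ and $\binom{D-1}2$, so $|KD-N_j|<\binom{D-1}2$. This proves (b). ■

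## References

[1] W.-N. Chen and I-H. Wang, "On the price of source anonymity in heterogeneous parametric point estimation," *IEEE ISIT*, 2019.

[2] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," arXiv:1805.03554, 2018.

[3] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029, 2026.

[4] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[5] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[6] B. Roos, "Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion," *Theory Probab. Appl.*, vol. 45, 2000.

[7] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, vol. 162, 2015.

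[8] Z. Fan, R. R. Lederman, Y. Sun, T. Wang, and S. Xu, "Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM," *Ann. Statist.*, vol. 52, 2024.

[9] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[10] R. E. Jamison, "Few slopes without collinearity," *Discrete Math.*, vol. 60, pp. 199–206, 1986.

[11] C. Pilatte, "On the sets of $n$ points forming $n+1$ directions," arXiv:1811.01055, 2018.

[12] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335, 2023.

[13] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Statist.*, vol. 16, 1988.

## Appendix

### A. Proof of Lemma 4.1

Let $f$ be bounded and take $z=1+t(f-1)$. The expectation is a polynomial in $t$ that vanishes near zero, so it vanishes at $t=1$. Thus the finite signed measure $(G-G')\,d\mathbb P$ annihilates every $f^{\otimes n}$. By polarization, its average over coordinate permutations vanishes on measurable rectangles, and hence everywhere. The measure agrees with this average on $\mathcal G$. ■

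### B. Proof of Lemma 4.2

By independence,
$$\frac{\mathbb E[g_{\mathbf k}(X_{i_1},\dots,X_{i_a})\prod_iz(X_i)]}{\mathbb E\prod_iz(X_i)}=\int g_{\mathbf k}\prod_{l=1}^a\big(1+\varphi(z)_{k_l}(x_l)\big)\,dP_{k_l}(x_l).$$
The ones can be dropped because $g_{\mathbf k}$ is centered in each variable. Summing gives the first claim.

Centering also makes terms with different index sets $\{i_1,\dots,i_a\}$ orthogonal. Each index set occurs in $a!$ terms, so Cauchy–Schwarz gives
$$\mathbb EU(g)^2\le a!\sum_{\mathbf k}\frac{(\alpha_{k_1}\cdots\alpha_{k_a})^2}{|A_{\mathbf k}|}\|g_{\mathbf k}\|_{L^2}^2.$$
Finally, $|A_{\mathbf k}|=(1+O(1/n))\,n^a\alpha_{k_1}\cdots\alpha_{k_a}$. ■

### C. Proof of Lemma 4.3

Call a map on $\varphi(\mathcal Z)$ *higher-order* if it is the restriction of a polynomial whose terms all have degree at least two. A bounded linear map multiplied by one or more bounded linear functionals is higher-order.

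Call $j\ne k$ *adjacent* if $P_j$ and $P_k$ are not mutually singular. For such a pair, let $\mu_{jk}=\mu_{kj}$ be the measure $P_j\wedge P_k$ normalized to mass one. It has bounded density with respect to both $P_j$ and $P_k$. Hence $\mu_{jk}(y_j)$ and $\mu_{jk}(y_k)$ are bounded linear functionals of $y\in\mathcal H$. Put
$$\delta_{jk}(y)=\mu_{jk}(y_k)-\mu_{jk}(y_j)=-\delta_{kj}(y).$$
From now on $y=\varphi(z)$, so that $1+y_k=z/P_k(z)$.

*Part 1 (Edges):* For adjacent $j,k$, we have $(1+y_k)(1+\mu_{jk}(y_j))=(1+y_j)(1+\mu_{jk}(y_k))$. Equivalently,
$$y_k-y_j-\delta_{jk}(y)=\mu_{jk}(y_k)\,y_j-\mu_{jk}(y_j)\,y_k.\tag{11}$$

*Part 2 (Cycles):* Let $k_0,\dots,k_m=k_0$ be a closed walk, and write $\mu_l=\mu_{k_{l-1}k_l}$. Then
$$\prod_{l=1}^m\big(1+\mu_l(y_{k_l})\big)=\prod_{l=1}^m\frac{\mu_l(z)}{P_{k_l}(z)}=\prod_{l=1}^m\big(1+\mu_l(y_{k_{l-1}})\big).$$
Expanding both ends shows that $\sum_l\delta_{k_{l-1}k_l}(y)$ is higher-order.

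Choose a root in each connected component, and a walk from the root to each vertex $k$ of that component. Let $b_k(y)$ be the sum of the functionals $\delta$ along this walk. For adjacent $j,k$, the expression $b_j+\delta_{jk}-b_k$ is a sum along a closed walk, so it is higher-order.

*Part 3 (Gluing):* Let $w_j=\alpha_j\,dP_j/dM$, so that $0\le w_j\le1$ and $\sum_jw_j=1$. Multiplication by $w_j$ is bounded from $L^2(P_j)$ to $L^2(M)$, and hence to $L^2(P_k)$, because $P_k\le M/\alpha_k$. Put
$$F_y=\sum_jw_j\,(y_j-b_j(y))\in L^2(M).$$
Then, $P_k$-almost everywhere,
$$y_k-b_k-F_y=\sum_{j\text{ adjacent to }k}w_j\big[(y_k-y_j-\delta_{jk})+(b_j+\delta_{jk}-b_k)\big].$$
The term $j=k$ is zero, and $w_j=0$ holds $P_k$-almost everywhere for the other omitted $j$.

By (11) and Part 2, the right side is higher-order as a map into $L^2(P_k)$. Centering under each $P_k$ shows that $y-\iota F_y$ is higher-order as a map into $\mathcal H$. Since $\iota F_y\in\mathcal D$, the same holds for $y-\Gamma y=(1-\Gamma)(y-\iota F_y)$. ■

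### D. Proof of Theorem 3.4

For each set $R$ of $r-1$ sources, define
$$G_R=\sum_{i\notin R}s_i(X_i)\prod_{l\in R}\Big(1-\frac{dP_i}{dP_l}(X_l)\Big).$$
For $z\in\mathcal Z$, independence gives
$$\frac{\mathbb E[G_R\prod_iz(X_i)]}{\mathbb E\prod_iz(X_i)}=\sum_{i=1}^n\frac{\nu_i(z)}{P_i(z)}\prod_{l\in R}\Big(1-\frac{P_i(z)}{P_l(z)}\Big),$$
where the added terms $i\in R$ are zero.

Expand the product in powers of $P_i(z)$. The power $j$, for $1\le j\le r-1$, contributes a multiple of $T_j(z,\dots,z)=0$. What remains is $\sum_i\nu_i(z)/P_i(z)$, which is the corresponding ratio for $S$. By Lemma 4.1, the average $G$ of all the $G_R$ satisfies $\mathbb E[G|\mathcal G]=\mathbb E[S|\mathcal G]$.

The term indexed by $(i,R)$ is centered in each of its variables and has second moment at most $P_i(s_i^2)\Delta^{r-1}$. Terms with different sets $R\cup\{i\}$ are orthogonal, and each such set occurs $r$ times. Therefore
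$$\tilde I_n\le\mathbb EG^2\le r\,\Delta^{r-1}\binom{n-1}{r-1}\binom n{r-1}^{-2}I_n\le r\,\Delta^{r-1}\binom n{r-1}^{-1}I_n.\qquad■$$
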